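\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{COPT Is a Metric: A Proof by Repeating Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the coordinated optimal transport (COPT) distance of Dong and Sawin is a metric on graphs. When the coordinates of two graph signals are repeated to a common length, COPT becomes an ordinary Wasserstein distance minimized over finitely many reorderings. All the metric axioms follow from this one identity. The argument uses no matrix square roots, no composition of vertex plans, no compactness argument and no maximum principle. It covers weighted and disconnected graphs, and shows that edgeless graphs are the only exception. We also derive the trace formula for COPT directly.
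\end{abstract}

\section{Introduction}

We give a new proof of the main theoretical result of Dong and Sawin \cite{DS}: their COPT distance is a metric on isomorphism classes of graphs. COPT optimizes jointly over a fractional matching of the vertices of two graphs and a transport map between Gaussian signals on them. It extends the GOT distance \cite{GOT}, which matches vertices by a bijection and so requires graphs of equal size.

Most of the work in the original proof goes into handling fractional matchings. We remove them at the start. List the vertices of each graph, with equal repetitions, until the two lists have the same length. Because the cost is linear in the matching, Birkhoff's theorem says that it suffices to match the lists bijectively. Symmetry and the triangle inequality are then immediate, and counting equal coordinates shows that the repeated signal still determines the graph.

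The \textbf{main contributions} are 1) an exact expression for COPT as a finite minimum of Wasserstein distances, for graphs of any sizes; 2) a proof of the metric property from this expression. Repeating points in order to apply Birkhoff's theorem is a known device, credited with the other ingredients in \S\ref{s-prior}.

In \S\ref{s-general} we fix notation and recall classical facts. In \S\ref{s-copt} we state the results, summarize the proofs and compare them with earlier ones. Complete proofs follow in the supplement.

\section{Optimal transport on vertices and on signals}\label{s-general}

Graphs are finite, nonempty, undirected and loopless, and may have positive edge weights. We identify a graph with its vertex set and write $N=|X|$, $M=|Y|$.

\medskip\noindent{\bf Vertex plans.} A \emph{plan} is a nonnegative matrix $P\in\R^{X\times Y}$ with all row sums $M$ and all column sums $N$. We use Birkhoff's theorem \cite{Bir}: a nonnegative square matrix with all row and column sums $1$ is a convex combination of permutation matrices.

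\medskip\noindent{\bf Graph signals.} Let $L_X$ be the Laplacian of $X$ and $L_X^\dagger$ its pseudoinverse. Both are positive semidefinite, and their common kernel consists of the functions that agree at the two ends of every edge. The \emph{signal} $\mu^X$ is the centered Gaussian on $\R^X$ with covariance $L_X^\dagger$. It is the point mass $\delta_0$ exactly when $X$ is edgeless.

\medskip\noindent{\bf Wasserstein distance.} A \emph{coupling} of $\mu$ and $\nu$ is a random pair $(f,g)$ with $f\sim\mu$ and $g\sim\nu$. For measures on the same Euclidean space, put
\[ W(\mu,\nu)=\inf_{(f,g)}\|f-g\|,\qquad\text{where }\|h\|=(\E|h|^2)^{1/2}. \]
The next facts are standard \cite{Pra,Vil}. We include their short proofs in \S\ref{s-standard}.

\begin{lemma}\label{standard}
\textup{(a)} Let $\mu\ne\delta_0$ and $\nu$ be centered Gaussians on $\R^n$ and $\R^m$, and let $q$ be a seminorm on $\R^n\times\R^m$. The infimum of $\E\,q(f,g)^2$ over couplings is unchanged if we require $g=Tf$ for a Borel map $T$.

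\textup{(b)} $W$ is a metric on the centered Gaussians on $\R^K$.
\end{lemma}

\section{Coordinated optimal transport with repeated vertices}\label{s-copt}

The COPT distance $\Delta\ge 0$ is given by
\begin{equation}\label{def}
\Delta(X,Y)^2=\frac1{NM}\inf_P C(P),\qquad
C(P)=\inf_{(f,g)}\sum_{x,y}P(x,y)\,\E\bigl(f(x)-g(y)\bigr)^2,
\end{equation}
where $P$ runs over plans and $(f,g)$ over couplings of $\mu^X$ and $\mu^Y$.

The definition in \cite{DS} requires $g=Tf$ for a transport map $T$. By Lemma~\ref{standard}(a), with $q(f,g)^2=\sum P(x,y)(f(x)-g(y))^2$, this gives the same $C(P)$ when $X$ has an edge. When both graphs are edgeless, both versions give $0$. In the remaining case no map $T$ exists. So \eqref{def} is the original distance whenever the original problem is feasible.

\subsection{The trace formula and the metric property}

We begin with the formula used to compute COPT \cite[Lemma 3.1]{DS}. Our proof of the metric property does not depend on it.

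\begin{lemma}\label{formula} For every plan $P$,
\[ C(P)=M\tr(L_X^\dagger)+N\tr(L_Y^\dagger)-2\tr\Bigl(\bigl((L_Y^\dagger)^{1/2}P^TL_X^\dagger P(L_Y^\dagger)^{1/2}\bigr)^{1/2}\Bigr). \]
\end{lemma}

\begin{proof}[Proof summary] A singular value decomposition writes the cross term in \eqref{def} as a nonnegative combination of correlations. One coupling makes all of them equal to $1$. \end{proof}

Let $K$ be a positive multiple of $N$. A \emph{listing} of $X$ is a sequence $\bx=(x_1,\dots,x_K)$ in which every vertex occurs $K/N$ times. Let $\mu_\bx$ be the law of $(f(x_1),\dots,f(x_K))$ for $f\sim\mu^X$. This is a centered Gaussian on $\R^K$.

\begin{lemma}\label{listing} Let $K$ be any common multiple of $N$ and $M$, and let $\bx$ be any listing of $X$ of length $K$. Then
\[ \sqrt K\,\Delta(X,Y)=\min_{\by}W(\mu_\bx,\mu_\by), \]
where $\by$ runs over the listings of $Y$ of length $K$. The infimum over $P$ in \eqref{def} is attained.
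\end{lemma}

\begin{proof}[Proof summary] A plan $P$ gives a doubly stochastic matrix $P(x_i,y_j)/K$. For a fixed coupling the cost is linear in this matrix, so some permutation does at least as well. \end{proof}

\begin{theo}\label{metric} The distance $\Delta$ depends only on isomorphism classes, is symmetric, and satisfies the triangle inequality. Moreover, $\Delta(X,Y)=0$ if and only if $X$ and $Y$ are isomorphic or both edgeless.

In particular, $\Delta$ is a metric on the isomorphism classes of connected graphs, and on those of all graphs with at least one edge.
\end{theo}

\begin{proof}[Proof summary] For the triangle inequality, fix a listing of the middle graph. If $\Delta(X,Y)=0$, the smallest class of almost surely equal coordinates has size both $K/N$ and $K/M$. Hence $N=M$, and we may take $K=N$. \end{proof}

This is \cite[Lemma 3.2]{DS}. The edgeless exception is not stated there, but it cannot be avoided: all edgeless graphs have signal $\delta_0$, so any two are at distance zero.

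\subsection{Proof structure: plans vs.\ listings}

The proof in \cite{DS} first lifts both signals to $\R^{X\times Y}$, by maps depending on $P$, and obtains the trace formula from the known Wasserstein distance between Gaussians. Symmetry is then a trace identity. The triangle inequality is proved by composing both the plans and the maps and estimating sums over triples of vertices. The case $\Delta=0$ uses continuity of $C(P)$, compactness of the set of plans, and an analysis of the support of an optimal plan. That analysis rests on a maximum principle, stated without proof, that each column of $L_X^\dagger$ has its unique maximum on the diagonal. This excludes isolated vertices, whose columns vanish.

Here these steps are replaced by one application of Birkhoff's theorem and one count. All signals lie in one space $\R^K$, the minimum is over a finite set, and the only graph theory needed is the kernel of the Laplacian. Lemma~\ref{standard} adds little by comparison, since the original proof also identifies the infimum over maps with a Wasserstein distance and uses that $W$ separates measures.

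\subsection{Relation to earlier work}\label{s-prior}

Identity \eqref{round} below is the argument of Hosseini and Steinerberger \cite{HS}, who repeat points and apply Birkhoff's theorem to find sparse optimal plans between uniform measures. Dong and Sawin use linearity in $P$ for a fixed coupling in their supplement, to show that isolated local minima are vertices of the plan polytope, and hence permutations when $N=M$. They do not use it for the metric property.

For equal sizes there are two close precedents. Redko, Vayer, Flamary and Courty \cite{COOT} use Birkhoff's theorem to determine when co-optimal transport between data matrices vanishes, and prove the triangle inequality by composing plans. Nguyen, Liao, Mamitsuka and Nakamura \cite{NLMN} treat filtered GOT as a distance between permutation orbits and show that a concave relaxation of it is exact. They handle unequal sizes by padding with isolated vertices, which defines a different distance. Chowdhury et al.\ \cite{CNSWZ} extend co-optimal transport to bounded functions on products of probability spaces, obtaining a metric up to weak isomorphism.

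Repeating vertices is also standard for the cut distance \cite[Chapter 8]{Lov}. There the fractional distance is a limit over growing blow-ups, and it can be strictly smaller than the bijective one; see \cite{BGG}. We repeat coordinates of the signal rather than blowing up the graph, and the identity is exact for \emph{every} common multiple $K$. What we add to these works is the use of that freedom: a large $K$ gives the triangle inequality and $N=M$, and then $K=N$ gives the isomorphism.

The proof of Lemma~\ref{formula} adapts the classical correlation argument for the distance between Gaussians; see \cite{OP,BJL}. The proof of Lemma~\ref{standard}(a) is the usual partition argument; see \cite{Amb,Pra}.

\section*{Supplement Outline}

Section~\ref{s-proofs} proves the three results of \S\ref{s-copt}. The metric property needs only the second and third proofs. Section~\ref{s-standard} proves the standard Lemma~\ref{standard}.

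\section{Full proofs}\label{s-proofs}

\begin{proof}[Proof of Lemma~\ref{formula}]
Expanding the square in \eqref{def} and using the row and column sums of $P$ gives
\[ C(P)=M\tr(L_X^\dagger)+N\tr(L_Y^\dagger)-2\sup_{(f,g)}\E\,f^TPg. \]
Put $A=(L_X^\dagger)^{1/2}$ and $B=(L_Y^\dagger)^{1/2}$, of ranks $a$ and $b$. Take a singular value decomposition $APB=\sum_{k\le\min(a,b)}s_ku_kv_k^T$, where $s_k\ge0$ and $(u_k)_{k\le a}$, $(v_k)_{k\le b}$ are orthonormal bases of the images of $A$ and $B$. The couplings are exactly the pairs
\[ f=A\sum_{k\le a}\xi_ku_k,\qquad g=B\sum_{k\le b}\eta_kv_k, \]
where each of $\xi$ and $\eta$ is a standard Gaussian vector and their joint law is arbitrary. (Given a coupling, take $\xi_k=u_k^TA^\dagger f$ and $\eta_k=v_k^TB^\dagger g$.) By Cauchy--Schwarz,
\[ \E\,f^TPg=\sum_ks_k\,\E\,\xi_k\eta_k\le\sum_ks_k=\tr\bigl((BP^TA^2PB)^{1/2}\bigr). \]
Equality holds when $\xi$ and $\eta$ are initial segments of one sequence of independent standard Gaussians.
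\end{proof}

\begin{proof}[Proof of Lemma~\ref{listing}]
We claim that for every $c:X\times Y\to\R$,
\begin{equation}\label{round}
\inf_P\frac1{NM}\sum_{x,y}P(x,y)\,c(x,y)=\min_\by\frac1K\sum_{i=1}^Kc(x_i,y_i).
\end{equation}
Each value on the right occurs on the left, for the plan
\[ P_\by(x,y)=\frac{NM}{K}\,\#\{i:x_i=x,\ y_i=y\}. \]
Conversely, take a plan $P$ and any listing $\by$. The $K\times K$ matrix $D_{ij}=P(x_i,y_j)/K$ has all row and column sums $1$, and
\[ \frac1{NM}\sum_{x,y}P(x,y)\,c(x,y)=\frac1K\sum_{i,j}D_{ij}\,c(x_i,y_j). \]
By Birkhoff's theorem this is a convex combination of the numbers $\frac1K\sum_ic(x_i,y_{\sigma(i)})$ over permutations $\sigma$. A reordered listing is a listing, so \eqref{round} follows.

Now put $c(x,y)=\E(f(x)-g(y))^2$, take the infimum of \eqref{round} over couplings of $\mu^X$ and $\mu^Y$, and exchange the infima on each side:
\[ \Delta(X,Y)^2=\frac1K\min_\by\ \inf_{(f,g)}\E\sum_i\bigl(f(x_i)-g(y_i)\bigr)^2. \]
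A listing contains every vertex, so $f$ and $g$ can be read off from $(f(x_i))_i$ and $(g(y_i))_i$. These two vectors therefore range over all couplings of $\mu_\bx$ and $\mu_\by$, and the inner infimum is $W(\mu_\bx,\mu_\by)^2$. For a minimizing $\by$, the plan $P_\by$ attains the infimum in \eqref{def}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{metric}]
Lemma~\ref{listing} holds for every $\bx$, so
\[ \sqrt K\,\Delta(X,Y)=\min_{\bx,\by}W(\mu_\bx,\mu_\by). \]
This is symmetric and unchanged by relabeling vertices. It vanishes if $X$ and $Y$ are isomorphic or both edgeless.

Given $X,Y,Z$, let $K$ be a common multiple of their sizes and fix a listing $\by$ of $Y$. Choose listings $\bx$ of $X$ and $\bz$ of $Z$ with $\mu_\bx$ and $\mu_\bz$ nearest to $\mu_\by$. By Lemma~\ref{listing},
\[ \sqrt K\,\Delta(X,Z)\le W(\mu_\bx,\mu_\bz)\le W(\mu_\bx,\mu_\by)+W(\mu_\by,\mu_\bz)=\sqrt K\,\bigl(\Delta(X,Y)+\Delta(Y,Z)\bigr). \]

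Finally, suppose $\Delta(X,Y)=0$, so that $\mu_\bx=\mu_\by$ for some listings. If this measure is $\delta_0$, both graphs are edgeless. Otherwise both have an edge. Call two of the $K$ coordinates equivalent if they are almost surely equal under this measure. Each class is a union of sets $\{i:x_i=x\}$, and these have size $K/N$.

If $x$ has a neighbor, its set is a whole class. Indeed, for $x'\ne x$ the vector $v=e_x-e_{x'}$ equals $1$ at $x$ and is at most $0$ at the neighbor. So $v\notin\ker L_X^\dagger$, and $\E(f(x)-f(x'))^2=v^TL_X^\dagger v>0$.

The smallest class thus has size $K/N$. By the same argument for $Y$ it has size $K/M$, so $N=M$. Apply Lemma~\ref{listing} again, now with $K=N$. It gives orderings of $X$ and $Y$ in which the signals have the same law, and hence $L_X^\dagger=L_Y^\dagger$. Taking pseudoinverses gives $L_X=L_Y$ in these orderings, so the graphs are isomorphic.
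\end{proof}

\section{Further details on maps and couplings}\label{s-standard}

We use the isomorphism theorem for measures \cite[Theorem 17.41]{Kec} in the following form. Given two atomless Borel measures of the same finite positive mass, on Borel subsets of Euclidean spaces, some Borel map between these subsets carries the first measure to the second. A centered Gaussian other than $\delta_0$ is atomless.

\begin{proof}[Proof of Lemma~\ref{standard}]
(a) Let $\gamma$ be the law of a coupling $(f,g)$, and let $\epsilon>0$. Partition $\R^n$ into congruent half-open cubes $Q$, so small that $q(a-a',0)\le\epsilon$ for $a,a'\in Q$. If $\mu(Q)>0$, then $\mu|_Q$ and $\gamma|_{Q\times\R^m}$ are atomless and have equal mass. Choose a Borel map $(R,T):Q\to Q\times\R^m$ carrying the first to the second. On the other cubes put $(R,T)(a)=(a,0)$. Then $(Rf,Tf)$ has law $\gamma$, so $Tf\sim\nu$. Also $q(f,Tf)\le q(Rf,Tf)+\epsilon$, and hence $\|q(f,Tf)\|\le\|q(f,g)\|+\epsilon$.

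(b) Symmetry and $W(\mu,\mu)=0$ are clear. For every $1$-Lipschitz function $\phi$ we have $|\int\phi\,d\mu-\int\phi\,d\nu|\le W(\mu,\nu)$, so $W(\mu,\nu)=0$ forces $\mu=\nu$. If $g\sim\nu$, $Tg\sim\mu$ and $Sg\sim\rho$, then
\[ W(\mu,\rho)\le\|Tg-Sg\|\le\|Tg-g\|+\|g-Sg\|. \]
For $\nu\ne\delta_0$, taking infima over $T$ and $S$ gives the triangle inequality by (a). For $\nu=\delta_0$, any coupling $(f,h)$ of $\mu$ and $\rho$ gives $W(\mu,\rho)\le\|f\|+\|h\|=W(\mu,\delta_0)+W(\delta_0,\rho)$.
\end{proof}

\end{document}
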